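# Sharp Stopping Thresholds for Best Arm Identification in Restless Markov Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much evidence a generalised likelihood ratio (GLR) test needs before it can name the best of $K$ restless Markov arms, when the transition probability matrices (TPMs) are known but their assignment to the arms is not. The policy of Karthik, Reddy and Tan keeps its error probability below $\epsilon$ by using the threshold $\log((K-1)(K-1)!/\epsilon)$. We determine how far this threshold can be lowered. For their policy as it stands, the best constant in place of $(K-1)(K-1)!$ is $\lfloor e(K-1)!\rfloor-1$. If the arm labels are shuffled once before sampling begins, the best constant is $2^{K-1}-1$, and no sampling rule with bounded delays permits a smaller one. The latter guarantee comes from a sharp inequality between ratios of permanents and ratios of maximum-weight matchings. Further, we show that the threshold must exceed $\log(1/\epsilon)$ by $\Omega(K)$ for every $\epsilon\le 1/2$, even when the arms have seven states. In our example, maximum likelihood selects a wrong arm with probability $1-e^{-\Omega(K)}$, although the best arm can be read off the data. Thresholds logarithmic in $K$ suffice for i.i.d. arms with unknown means, whereas the present problem requires linear ones.

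## I. Introduction

Suppose that $K\ge2$ independent Markov chains, called arms, run on a finite state space, and that a decision entity may observe one of them at each time instant. The arms are *restless*: they keep moving while unobserved. The decision entity has a list of the TPMs, but is not told which arm follows which TPM. Its task is to locate the arm with the largest stationary mean, with error probability at most $\epsilon$.

Karthik, Reddy and Tan [1] introduced this problem and proposed a policy for it, called $R$-DCR-BAI, under which consecutive selections of an arm are at most $R$ instants apart. The policy compares the most likely assignment of the TPMs with the most likely assignment that has a different best arm. It stops when their log-likelihood ratio reaches

$$\log\frac{(K-1)(K-1)!}{\epsilon}.\tag{1}$$

The numerator counts the assignments with a wrong best arm, and enters through a union bound [1, Lemma 3]. It disappears from the first-order asymptotics as $\epsilon\downarrow0$. However, it is the dominant part of (1) until $\epsilon$ is about as small as $1/K!$. Our goal is to find out how much of it is necessary.

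### A. The Role of the Arm Labels

The policy of [1] begins by selecting the arms in the order $1,\dots,K$. A restless arm may reveal different information at different times, so this order subjects different arms to different experiments. We show that the resulting asymmetry can make factorially many alternatives contribute to the error under a single assignment. Relabelling the arms at random removes this possibility. For $K=20$ and $\epsilon=0.05$, the threshold (1) is about $45.3$, whereas our threshold after relabelling is about $16.1$.

### B. Overfitting by the Most Likely Assignment

Since there are only $K-1$ wrong answers, one might expect a threshold near $\log(K/\epsilon)$ to suffice once the labels are random. This is false. Maximising the likelihood over all assignments overfits each suboptimal arm by a small amount. When a change of best arm forces a long chain of reassignments, these amounts can add up to a spurious log-likelihood ratio of order $K$.

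### C. Prior Works on Stopping Rules and Unknown Permutations

GLR stopping with adaptive sampling goes back to Chernoff [2]. For Bernoulli arms with unknown means, Garivier and Kaufmann [3] use the threshold $\log(2n(K-1)/\epsilon)$ at time $n$. Kaufmann and Koolen [4] obtain thresholds for exponential families that are also logarithmic in $K$. Poiani *et al.* [5] observe experimentally that, for unimodal bandits, the GLR test fails with a heuristic threshold that ignores $K$. For restless arms, [6] treats one odd arm among identical arms, and [7] treats unknown TPMs with a different statistic. To our knowledge, (1) has not been improved, and no lower bound on the threshold for this problem was known.

Several of our ingredients have antecedents. Sequential rules that sum likelihoods over permutations, rather than maximise them, appear in Bechhofer, Kiefer and Sobel [8]. Random relabelling is a standard symmetrisation, used for instance in [9]. Counting near-perfect matchings through short augmenting paths is an idea of Broder [10] and of Jerrum and Sinclair [11]. We have not found the sharp weighted inequality of Lemma 1 in the literature. The overfitting described above is in the spirit of the Neyman–Scott phenomenon [12].

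### D. Contributions

- We show that the smallest $\Gamma$ for which the threshold $\log(\Gamma/\epsilon)$ is always valid for $R$-DCR-BAI is $\lfloor e(K-1)!\rfloor-1$. Thus (1) can be lowered by only about $\log(K/e)$.
- After random relabelling, the smallest such constant is $2^{K-1}-1$. The upper bound holds for every sampling rule, and the lower bound for every rule with bounded delays. If the distinct suboptimal TPMs have multiplicities $m_2,\dots,m_r$, the constant is $\prod_{j\ge2}(m_j+1)-1$.
- We show that the best threshold is $\log(1/\epsilon)+\Theta(K)$, uniformly over $\epsilon<1/2$.
- We show that tuning the threshold to the TPMs is not a general remedy. On our example, every accurate bounded-delay policy that reports the maximum likelihood answer is slower than a simple round-robin policy by an arbitrarily large factor.

### E. Paper Organisation

Section II fixes the notation. Section III contains the lower bounds and Section IV the upper bounds. We combine them in Section V, consider tuned thresholds in Section VI, and conclude in Section VII. The detailed proofs are in Appendices A–G.

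## II. Notations and Preliminaries

Let $\mathcal A=\{1,\dots,K\}$. A *model* consists of a finite state space $\mathcal S$, a function $f:\mathcal S\to\mathbb R$, an initial distribution $\phi$ of full support, and distinct TPMs $P_1,\dots,P_r$. The TPMs have multiplicities $m_1=1,m_2,\dots,m_r$, which sum to $K$. As in [1], the TPMs are ergodic, their corresponding rows are mutually absolutely continuous, and the stationary mean of $f$ is strictly largest under $P_1$.

An *assignment* is a map $C:\mathcal A\to\{1,\dots,r\}$ that takes the value $j$ exactly $m_j$ times. We call $C(a)$ the *type* of arm $a$. Under $C$, the arms are independent, and arm $a$ is a Markov chain with initial distribution $\phi$ and TPM $P_{C(a)}$. The best arm $a^\star(C)$ is the arm of type $1$. Let $\mathcal C$ be the set of assignments, and let $\mathcal C_a=\{C\in\mathcal C:C(a)=1\}$. When $r=K$, the assignments are the permutations of $\mathcal A$. Define

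$$F_K:=\sum_{k=1}^{K-1}\frac{(K-1)!}{(K-1-k)!}=\lfloor e(K-1)!\rfloor-1,\qquad N:=\prod_{j=2}^r(m_j+1)-1.$$

Here $F_K$ counts the cycles of length at least two that pass through a given arm. Also, $N\le2^{K-1}-1$, with equality when $r=K$.

### A. Sampling Rules

At each time $t=0,1,\dots$, a *sampling rule* selects an arm $A_t$ and observes its current state. The selection may depend on the model, the history and private randomness. A rule is *$R$-capped* if it selects every arm in every window of $R$ consecutive instants. Throughout, $R>K$. A rule has an *ordered start* if $A_t=t+1$ for $0\le t<K$. The sampling rule of $R$-DCR-BAI has both properties, and our error bounds use nothing else about it.

To *shuffle* a rule is to relabel the arms by a uniformly random permutation and then run the rule on the new labels.

### B. Likelihoods and the Stopping Rule

Consider the instants $t\le n$ at which arm $a$ was selected. Let $L_n(a,j)$ be the probability that a chain of type $j$ takes the observed values at these instants. The probability of the history under $C$ equals

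$$L_n(C):=\prod_{a\in\mathcal A}L_n(a,C(a))$$

times a factor that does not depend on $C$. In a model, every $L_n(a,j)$ is almost surely positive.

Put $V_n(a):=\max_{C\in\mathcal C_a}L_n(C)$. A *leader* is an arm $\theta_n$ that maximises $V_n$. The GLR statistic and its stopping time at threshold $\beta>0$ are

$$G_n:=\log\frac{V_n(\theta_n)}{\max_{a\ne\theta_n}V_n(a)},\qquad \tau_\beta:=\inf\{n\ge K:G_n\ge\beta\}.$$

In the notation of [1], $G_n=\max_C M_C(n)$. The test declares $\theta_{\tau_\beta}$, and its error probability is

$$\mathrm{err}_C(\beta):=\mathbb P_C\big(\tau_\beta<\infty,\ \theta_{\tau_\beta}\ne a^\star(C)\big).$$

### C. Problem Definition

A *scheme* specifies a sampling rule for each model with $K$ arms. A threshold $\beta$ is *$\epsilon$-valid* for the scheme if $\mathrm{err}_C(\beta)\le\epsilon$ for all models and all assignments. We wish to determine

$$\beta^\star(\epsilon):=\inf\{\beta>0:\beta\text{ is }\epsilon\text{-valid}\}.$$

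## III. Lower Bounds

### A. Rules with an Ordered Start

**Proposition 1.** *Fix $K,R$ and $\beta,\delta>0$. There is a model with $r=K$ in which every $R$-capped rule with an ordered start satisfies, under the identity assignment,*

$$\mathrm{err}_{\mathrm{id}}(\beta)\ge F_K\,e^{-\beta}\big(1-K^2e^{-\beta/(K+1)}\big)-\delta.$$

*Proof.* We let type $a$ imitate the other types only at the instant when arm $a$ is first selected. Each cycle through the best arm then yields its own error event. See Appendix B. ∎

### B. All Rules with Bounded Delays

**Proposition 2.** *Fix the multiplicities, $R$, and $\beta,\delta>0$. There is a model with these multiplicities in which every $R$-capped rule satisfies*

$$\mathrm{err}_C(\beta)\ge N e^{-\beta}\Big(\sum_{u=0}^{r-1}e^{-u\beta/r}\Big)^{-K}-\delta\qquad\text{for all }C\in\mathcal C.$$

*Proof.* We place the types on a circle, so that all reassignments that go once around it are equally likely. See Appendix C. ∎

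**Remark 1.** This bound is not caused by slow mixing. The construction uses a single draw per arm. It therefore applies equally to i.i.d. arms, when the test is first applied after one sample from each arm.

### C. All Confidence Levels

Proposition 2 is sharp for large $\beta$, but weak when $\beta$ is small relative to $K$. The next result covers every $\beta$, on a state space that does not grow with $K$.

**Proposition 3.** *There are absolute constants $c>0$ and $K_0$, with $e^{-cK_0}\le1/10$, such that the following holds. For all $K\ge K_0$, $R>K$ and $\beta>0$, there is a model with seven states in which every $R$-capped rule satisfies*

$$\mathrm{err}_C(\beta)\ge(1-e^{-cK})\,\frac{e^{cK}}{e^{cK}+e^\beta}\qquad\text{for all }C\in\mathcal C.$$

*Proof.* Most types are exponential clocks with geometrically spaced rates. After the observed waiting times are matched optimally to the rates, the fit improves further if every clock is moved to the next faster rate. We arrange that this shift also changes the best arm. See Appendix D. ∎

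In particular, at the threshold $\beta=cK/2$, the test can err with probability $1-e^{-\Omega(K)}$.

## IV. Achievability

### A. A Union Bound over Cycles

**Proposition 4.** *For every model, sampling rule and assignment, $\mathrm{err}_C(\beta)\le F_Ke^{-\beta}$.*

*Proof.* Cycles that avoid the best arm cancel from the likelihood ratio. See Appendix E. ∎

### B. A Key Inequality

For a matrix $W$ indexed by arms and types, write $W(C):=\prod_aW(a,C(a))$.

**Lemma 1.** *For every positive matrix $W$ and every arm $b$,*

$$\frac{\sum_{C\notin\mathcal C_b}W(C)}{\sum_{C\in\mathcal C_b}W(C)}\le N\,\frac{\max_{C\notin\mathcal C_b}W(C)}{\max_{C\in\mathcal C_b}W(C)}.\tag{2}$$

*Proof.* Duality and multilinearity reduce (2) to matrices of zeros and ones. For these, a shortest augmenting path can be recovered from the matching it produces and the set of arms it visits. See Appendix F. ∎

When $r=K$, each sum in (2) is a permanent and may exceed its largest term by a factorial factor. The lemma says that the factor in the numerator is at most $2^{K-1}-1$ times the factor in the denominator.

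### C. A Shuffled Policy

**Proposition 5.** *For every model, shuffled sampling rule and assignment,*

$$\mathrm{err}_C(\beta)\le\frac{N}{N+e^\beta}.$$

*Proof.* Shuffling turns the error probability into its average over $\mathcal C$, and Lemma 1 bounds the posterior odds of an error. See Appendix F. ∎

For $\epsilon<1/2$, the following policy therefore has error probability at most $\epsilon$.

> **Policy Shuffled $R$-DCR-BAI.**
> 1. Relabel the arms by a uniformly random permutation.
> 2. Run the sampling rule of $R$-DCR-BAI on the new labels.
> 3. Stop at the first $n\ge K$ with $G_n\ge\log(N(1-\epsilon)/\epsilon)$, and declare the leader.

**Remark 2.** Lowering the threshold can only shorten the stopping time. Moreover, the asymptotic upper bound of [1] on the expected stopping time is invariant under relabelling. That bound thus carries over to the shuffled policy.

## V. The Main Result

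**Theorem 1.** *Consider an $R$-capped scheme for $K$ arms, and let $\epsilon<1/2$. Below, $o(1)$ refers to $\epsilon\downarrow0$ with $K$ fixed.*

*(a) If the scheme has an ordered start, as $R$-DCR-BAI does, then*

$$\log\frac{\lfloor e(K-1)!\rfloor-1}{\epsilon}-o(1)\le\beta^\star(\epsilon)\le\log\frac{\lfloor e(K-1)!\rfloor-1}{\epsilon}.$$

*(b) If the scheme is shuffled, then*

$$\log\frac{2^{K-1}-1}{\epsilon}-o(1)\le\beta^\star(\epsilon)\le\log\frac{(2^{K-1}-1)(1-\epsilon)}{\epsilon}.$$

*The lower bound holds whether or not the scheme is shuffled.*

*(c) If $K\ge K_0$, then $\beta^\star(\epsilon)\ge\log(1/\epsilon)+cK-\log4$. This also holds for $\epsilon=1/2$.*

*Proof.* The upper bounds follow from Propositions 4 and 5.

Let $\beta$ be $\epsilon$-valid. Proposition 2, with $r=K$ and $\delta\downarrow0$, gives $\epsilon\ge e^{-\beta}K^{-K}$. Hence valid thresholds tend to infinity, uniformly, as $\epsilon\downarrow0$. The bracketed factors in Propositions 1 and 2 then tend to $1$, which proves the lower bounds in (a) and (b).

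For (c), Proposition 3 gives $\epsilon\ge\frac34e^{cK}/(e^{cK}+e^\beta)$. Therefore

$$e^\beta\ge e^{cK}\Big(\frac3{4\epsilon}-1\Big)\ge\frac{e^{cK}}{4\epsilon}.\qquad∎$$

## VI. On Thresholds Tuned to the Model

Since the TPMs are known, the threshold could be allowed to depend on them, and also on time or on the data. The next result covers all such choices, because it allows an arbitrary stopping rule.

**Proposition 6.** *Fix $K\ge K_0$ and $R>K$. There is an integer $t_0$ such that, for every $H\ge t_0$, some model with seven states has both of the following properties.*

*(a) A round-robin policy that stops at time $t_0$ errs with probability at most $e^{-cK}$ under every assignment.*

*(b) Suppose that a policy uses an $R$-capped rule, declares a leader at its stopping time $\tau$, and errs with probability at most $1/10$ under every assignment. Then $\mathbb P_C(\tau>H)\ge1/2$ for all $C$.*

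*Proof.* We reuse the construction of Proposition 3. See Appendix G. ∎

## VII. Concluding Remarks and Discussion

1. We found the best constant in the stopping threshold of [1], both for the original policy and over all sampling rules with bounded delays. One random relabelling reduces the excess over $\log(1/\epsilon)$ from order $K\log K$ to order $K$, and no such rule reduces it further.

2. The remaining excess is the price of maximising over assignments. A shuffled policy may instead sum over assignments, as in [8], and stop when some arm has posterior probability at least $1-\epsilon$ under the uniform prior. The calculation in Appendix F shows that it errs with probability at most $\epsilon$. By Lemma 1, it stops no later than the policy of Section IV-C. It must, however, evaluate permanents, whereas $G_n$ requires only maximum-weight matchings.

3. Our lower bounds are worst-case statements, like the guarantee they match. The hard models depend on $K$, $R$ and $\beta$. We make no claim about the first-order constant of the expected stopping time in a fixed model.

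4. For fixed $\epsilon$, we determine the growth of the threshold in $K$ only up to a constant factor. Our constant $c$ is small and has not been optimised. The best coefficient, which lies in $[c,\log2]$, remains open.

## Appendix A: Regularising the Examples

Our examples are easiest to describe with absorbing states. A *skeleton* is a list of arbitrary stochastic matrices $\hat P_1,\dots,\hat P_r$ on a finite set, with multiplicities as before. Every arm starts in a state $\circ$, and type $1$ is called best. Hats denote quantities computed in the skeleton. A history is *possible* if $\hat L_n(C)>0$ for some $C$. On a possible history, $\hat G_n\in[0,\infty]$ is well defined.

**Lemma 2.** *Given a skeleton, a horizon $H$ and $\beta,\delta>0$, there is a model with the same multiplicities and one more state such that:*

*(i) For every policy and assignment, the laws of the run up to time $H$ in the skeleton and in the model are within $\delta$ in total variation.*

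*(ii) On every possible history with $n\le H$, $\hat G_n<\beta$ implies $G_n<\beta$, and $\hat G_n>\beta$ implies $G_n>\beta$. If $\hat G_n>0$, the model and the skeleton have the same unique leader.*

*Proof.* Add a state $\dagger$ that is absorbing under every $\hat P_j$ and is never entered from another state. Let $u_j$ be a positive distribution with $u_j(\dagger)=1/(j+1)$. For $\zeta\in(0,1)$, set

$$P_j(\cdot|i)=(1-\zeta)\hat P_j(\cdot|i)+\zeta u_j,\qquad \phi=(1-\zeta)\mathbb I_{\{\circ\}}+\zeta u_1,\qquad f=\mathbb I_{\{\dagger\}}.$$

All transition probabilities are positive. The stationary distribution $\mu_j$ of $P_j$ satisfies $\mu_j(\dagger)=(1-\zeta)\mu_j(\dagger)+\zeta u_j(\dagger)$, so the stationary mean of $f$ is $1/(j+1)$. Hence the TPMs are distinct, $P_1$ is best, and we have a model.

The two systems can be coupled to agree up to time $H$, except with probability $K(H+1)\zeta$. This gives (i) for small $\zeta$. There are finitely many histories up to time $H$, and on each of them $V_n(a)\to\hat V_n(a)$ as $\zeta\downarrow0$. This gives (ii). ∎

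In Appendices B–D we work in a skeleton and drop the hats. The horizon never depends on the sampling rule, so one model serves for all rules.

## Appendix B: Proof of Proposition 1

Put $x=e^{-\beta/(K+1)}$. We may assume $K^2x<1$, since the claim is otherwise trivial. Let $\lambda>0$ be small.

### A. The Skeleton

At time $1$, a chain of type $j$ draws a bit $y$, which it keeps. The bit equals $1$ with probability $1-x$ if $j=1$, and with probability $x$ otherwise.

At each time $t\in\{1,\dots,K-1\}$, the state is $(t,y,z)$, where the label $z\in\{1,\dots,K\}$ is drawn afresh. If $j\ne t+1$, then $z=j$. If $j=t+1$, then $z$ takes each value other than $j$ with probability $x$, and equals $j$ otherwise.

At time $K$, the state becomes $y$. It then stays fixed, with one exception: type $1$ moves from state $0$ to an absorbing state $\star$ with probability $1-e^{-\lambda}$ at each step.

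### B. One Error Event for Each Cycle

Let $\gamma$ be a permutation that consists of one cycle of length $\ell\ge2$ through arm $1$, and fixes the other arms. Let $b=\gamma^{-1}(1)$. Say that a history *follows* $\gamma$ if:

- each arm $a\ge2$ shows the label $\gamma(a)$ at time $a-1$;
- every observed bit is $1$ on arm $b$ and $0$ on the other arms;
- the state $\star$ is not observed.

Under the assignment $\gamma$, the history follows $\gamma$ forever with probability at least $1-Kx-(K-1)^2x\ge1-K^2x$.

Consider such a history at a time $n\ge K$. For $a\ge2$, we have $L_n(a,j)>0$ exactly when $j\in\{a,\gamma(a)\}$. For the arms on the cycle,

$$\frac{L_n(a,\gamma(a))}{L_n(a,a)}=\frac1x\quad(a\ne1,b),\qquad \frac{L_n(b,1)}{L_n(b,b)}=\frac{1-x}{x^2}.$$

For arm $1$ and any $j\ge2$, the ratio $L_n(1,j)/L_n(1,1)$ equals $1$ until the arm is selected a second time. Afterwards it equals $(1-x)e^{\lambda(s-K)}/x$, where $s$ is the latest selection time of arm $1$.

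All these ratios are at least $1$, so $\gamma$ maximises $L_n$. Only arms $1$ and $b$ can have type $1$. If $C(1)=1$ and $L_n(C)>0$, then $C(b)=b$, and going backwards along the cycle forces $C=\mathrm{id}$. Therefore the leader is $b$, and

$$G_n=\log\frac{L_n(\gamma)}{L_n(\mathrm{id})}.\tag{3}$$

Let $g_\ell=\log\big((1-x)^2x^{-\ell-1}\big)$. Since $\ell\le K$, we have $0<g_\ell<\beta$. Before the second selection of arm $1$, we have $G_n=\log((1-x)x^{-\ell})<\beta$. Afterwards, $G_n=g_\ell+\lambda(s-K)$.

Choose $\lambda$ outside the countable set on which one of these values equals $\beta$. Arm $1$ is selected at least once every $R$ instants. So, along a history that follows $\gamma$, the test stops by time $H=K+R+\lceil\beta/\lambda\rceil$, with

$$\beta<G_{\tau_\beta}<\beta+\lambda R.$$

### C. The Final Steps

Let $E_\gamma$ be the event that the history follows $\gamma$ up to $\tau_\beta$. By (3),

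$$\mathbb P_{\mathrm{id}}(E_\gamma)=\mathbb E_\gamma\big[e^{-G_{\tau_\beta}}\mathbb I_{E_\gamma}\big]\ge e^{-\beta-\lambda R}(1-K^2x).$$

The $F_K$ events $E_\gamma$ are disjoint, because the observed labels determine $\gamma$. On each of them, the test declares an arm other than $1$. Summing over $\gamma$, taking $\lambda$ small and applying Lemma 2 with $\delta/2$ completes the proof. ∎

## Appendix C: Proof of Proposition 2

Choose $x$ with $e^{-\beta/(r-1)}<x<e^{-\beta/r}$, and put $Z=\sum_{u=0}^{r-1}x^u$. Define the displacement $d(i,j)=(j-i)\bmod r\in\{0,\dots,r-1\}$. In the skeleton, a chain of type $j$ moves at time $1$ to the state $i\in\{1,\dots,r\}$ with probability $x^{d(i,j)}/Z$, and stays there. Let $Y(a)$ be the state drawn by arm $a$.

Suppose that $Y$ is itself an assignment, and let $b$ be the arm with $Y(b)=1$. We claim that the test declares $b$ by time $R$. Note that $Y$ maximises $L_n$ at all times.

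Assume first that some arm has not yet been selected after time $0$, so that its row of $L_n$ is constant. If this arm is not $b$, exchange its type in $Y$ with that of $b$. If it is $b$, exchange its type with that of any other arm. In either case the best arm changes, and the likelihood is multiplied by at least $x^{r-1}$. Hence $G_n\le(r-1)\log(1/x)<\beta$.

By time $R$, every arm has been selected after time $0$. Once this has happened,

$$\frac{L_n(C')}{L_n(Y)}=x^{\sum_ad(Y(a),C'(a))}\qquad\text{for all }C'\in\mathcal C.$$

Since $\sum_aC'(a)=\sum_aY(a)$, the exponent is a multiple of $r$. It is positive when $C'\ne Y$. Hence $G_n\ge r\log(1/x)>\beta$ with leader $b$, which proves the claim.

Now let $C$ be the true assignment. Choose a nonempty set of suboptimal arms with distinct types. There are $N$ such sets. Write the set as $\{a_1,\dots,a_k\}$ with $C(a_1)<\dots<C(a_k)$, and put $a_0=a^\star(C)$. Consider the outcome

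$$Y(a_0)=C(a_k),\qquad Y(a_i)=C(a_{i-1})\quad(1\le i\le k),\qquad Y=C\text{ elsewhere}.$$

This $Y$ is an assignment with best arm $a_1\ne a_0$. The displacements $d(Y(a),C(a))$ sum to $r$, so the outcome has probability $x^r/Z^K$. Different sets give different outcomes. The error probability in the skeleton is therefore at least $Nx^r/Z^K$.

Take $x$ close to $e^{-\beta/r}$, and apply Lemma 2 with $H=R$ and $\delta/2$. ∎

## Appendix D: Proof of Proposition 3

### A. The Skeleton

Let $p\in(0,1)$ be a parameter, and put

$$M=K-3,\qquad \kappa=2^{1/8},\qquad h_j=\kappa^{-j}/R,\qquad \xi=e^{-M/2400},$$

$$t_1=\lceil K/h_M\rceil,\qquad \lambda=\min\Big\{\frac{e^{-K}}{t_1+R},\frac{\beta}{2R}\Big\},\qquad t_2=1+\lceil K/\lambda\rceil,\qquad t_0=t_2+R.$$

The states are $\circ,\mathsf A,\mathsf B,\mathsf W,\mathsf D,\star$. The $K$ types are the best type, its *twin*, and *clocks* $0,\dots,M$. The first move from $\circ$ has the following probabilities.

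| Type | $\mathsf A$ | $\mathsf B$ | $\mathsf W$ |
|---|---|---|---|
| best, twin | $p$ | $1-p$ | $0$ |
| clock $0$ | $0$ | $1-\xi$ | $\xi$ |
| clocks $1,\dots,M-1$ | $0$ | $0$ | $1$ |
| clock $M$ | $\xi$ | $0$ | $1-\xi$ |

At each later step, clock $j$ moves from $\mathsf W$ to $\mathsf D$ with probability $1-e^{-h_j}$. The twin moves from $\mathsf A$ or $\mathsf B$ to $\star$ with probability $1-e^{-\lambda}$. In all other cases the state stays fixed.

For $1\le j\le M$, represent the waiting time of clock $j$ by $T_j=E_j/h_j$, where the $E_j$ are independent standard exponential variables. After entering $\mathsf W$, the clock is still there at time $t\ge1$ exactly when $t-1<T_j$. Define

$$Q:=\min_\pi\sum_{j=1}^Mh_{\pi(j)}T_j,$$

where $\pi$ ranges over the permutations of $\{1,\dots,M\}$.

### B. A Typical Event

Split $\{1,\dots,M\}$ into consecutive blocks of $16$, leaving at most $15$ indices over. Within each block, pair each of the first eight indices $j$ with $j+8$. Since $h_j=2h_{j+8}$, the better of the two matchings of this pair costs

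$$\min\{E_j+E_{j+8},\ E_j/2+2E_{j+8}\}=E_j+E_{j+8}-\tfrac12(E_j-2E_{j+8})^+.$$

We have $\mathbb E(E_j-2E_{j+8})^+=\mathbb Ee^{-2E_{j+8}}=1/3$, so this cost has mean $11/6$.

Thus $Q$ is bounded by a sum of at most $M/2$ i.i.d. variables of mean $11/6$ and at most $15$ standard exponential variables. These are independent and have finite exponential moments near zero. Since $11/12<15/16$, Chernoff's bound gives $\mathbb P(Q>15M/16)\le e^{-c_1M}$ for large $M$, where $c_1>0$ is absolute.

Let $\mathcal G$ be the event that:

1. the best type moves to $\mathsf A$;
2. clock $0$ moves to $\mathsf B$, and clock $M$ moves to $\mathsf W$;
3. $Q\le15M/16$, and $T_j\le t_1$ for $1\le j\le M$;
4. the twin enters $\star$ at a time in $(t_1+R,\,t_2]$.

The first condition is independent of the others. The others fail with total probability at most $2\xi+e^{-c_1M}+(M+2)e^{-K}$. Hence there is an absolute constant $c\in(0,1/4000]$ such that, for all large $K$,

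$$\mathbb P_C(\mathcal G)\ge p\,(1-e^{-2cK}).\tag{4}$$

### C. The Statistic Before $\star$ Is Observed

Let $s_a$ be the latest selection time of arm $a$, with $s_a=0$ if there is none. On a history that does not contain $\star$,

$$L_n(a,\text{twin})=L_n(a,\text{best})\,e^{-\lambda(s_a-1)^+}.$$

The times $s_a$ differ by at most $R$. If $C'$ is obtained from $C$ by exchanging the best type with its twin, it follows that

$$L_n(C)\le e^{\lambda R}L_n(C')\le e^{\beta/2}L_n(C').\tag{5}$$

The exchange changes the best arm. Hence $G_n\le\beta/2$, and the test does not stop.

### D. The Statistic After $\star$ Is Observed

Work on $\mathcal G$. The state $\star$ is first observed at a time $\rho\in(t_1+R,\,t_0]$. Every arm is selected during $\{t_1+1,\dots,t_1+R\}$. So, before time $\rho$, the best arm $a^\star$ has been seen in $\mathsf A$, the arm $b$ of clock $0$ in $\mathsf B$, and the other $M$ clock arms in $\mathsf D$.

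Fix $n\ge\rho$. An assignment of positive likelihood must give the twin type to the arm seen in $\star$. There are then only two possibilities:

- Arm $a^\star$ is best, arm $b$ is clock $0$, and the arms seen in $\mathsf D$ are clocks $1,\dots,M$ in some order.
- Arm $b$ is best, arm $a^\star$ is clock $M$, and the arms seen in $\mathsf D$ are clocks $0,\dots,M-1$ in some order.

The observations of the arm whose true type is clock $j\ge1$ locate $T_j$ in an interval $I_j$ of positive length at most $R$. Let $w_k$ be the probability that clock $k$ enters $\mathsf W$. The likelihood of this arm under clock $k$ is

$$w_k\int_{I_j}h_ke^{-h_kt}\,dt,$$

which is within a factor $e^{h_kR}$ of $w_k|I_j|h_ke^{-h_kT_j}$. These factors are uniformly controlled, because $\sum_kh_kR\le\kappa/(\kappa-1)<13$.

Let $\Lambda$ be the product of $\prod_j|I_j|$, $\prod_{k=1}^Mh_k$ and the likelihood of the twin's arm under the twin type. Using $h_{k-1}=\kappa h_k$, we get

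$$V_n(a^\star)\le\Lambda\,p\,e^{-Q+13},\qquad V_n(b)\ge\Lambda\,(1-p)\,\xi^2\,\kappa^M\,e^{-\kappa Q-13}.$$

Also, $V_n(a)=0$ for every other arm. Now $\log\kappa>0.0866$ and $\frac{15}{16}(\kappa-1)<0.0849$, so their difference exceeds $1/600$. Since $Q\le15M/16$, for all large $K$ we have

$$\log\frac{V_n(b)}{V_n(a^\star)}\ge\log\frac{1-p}{p}+\frac M{600}-\frac M{1200}-26>\log\frac{1-p}{p}+2cK.\tag{6}$$

Fix an absolute $K_0$ such that (4), (6) and $e^{-cK}\le1/10$ hold for all $K\ge K_0$.

### E. Completing the Proof

Take $p=e^{cK}/(e^{cK}+e^\beta)$. The right-hand side of (6) is then $\beta+cK$. On $\mathcal G$, the test stops at time $\rho>K$ and declares the wrong arm $b$. The result follows from (4) and Lemma 2, with $H=t_0$ and $\delta=p(e^{-cK}-e^{-2cK})$. The resulting model has seven states. ∎

## Appendix E: Proof of Proposition 4

Let $C$ be the true assignment and $a^\star=a^\star(C)$. Suppose that the test errs at time $n$. Write a maximiser of $L_n$ as $C\circ\pi$, where $\pi$ is a permutation of the arms. Then $\pi(a^\star)\ne a^\star$.

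Let $\gamma$ be the cycle of $\pi$ through $a^\star$. Let $\pi'$ be $\pi$ with this cycle replaced by fixed points, so that $C\circ\pi'\in\mathcal C_{a^\star}$. Because $L_n$ is a product over the arms,

$$\frac{L_n(C\circ\gamma)}{L_n(C)}=\frac{L_n(C\circ\pi)}{L_n(C\circ\pi')}\ge\frac{V_n(\theta_n)}{V_n(a^\star)}\ge e^\beta.$$

For each fixed $\gamma$, the left-hand side is a nonnegative martingale of mean one under $\mathbb P_C$. By Ville's maximal inequality, it ever reaches $e^\beta$ with probability at most $e^{-\beta}$. There are $F_K$ choices of $\gamma$. ∎

## Appendix F: Proofs of Lemma 1 and Proposition 5

### A. Reduction to Zeros and Ones

Multiplying $W(b,1)$ by a positive constant divides both sides of (2) by that constant. We may therefore assume that the two maxima are equal. Then some $C_0\in\mathcal C_b$ maximises $W$ over $\mathcal C$, and we must show that

$$\Phi(W):=N\sum_{C\in\mathcal C_b}W(C)-\sum_{C\notin\mathcal C_b}W(C)\ge0.$$

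Maximising $\log W(C)$ is a transportation problem, whose linear relaxation has an integral optimum. By linear programming duality, there are numbers $u_a,v_j$ with $\log W(a,j)\le u_a+v_j$, and with equality when $j=C_0(a)$. Dividing each $W(a,j)$ by $e^{u_a+v_j}$ rescales all the products $W(C)$ by the same factor. So we may assume that

$$0\le W(a,j)\le1,\qquad W(a,C_0(a))=1.$$

These conditions define a cube, and $\Phi$ is affine in each entry of $W$ separately. Its minimum over the cube is therefore attained at a vertex. It suffices to treat matrices $W$ of zeros and ones with $W(C_0)=1$.

### B. An Injection

Call $C$ *feasible* if $W(C)=1$. Fix a feasible $C\notin\mathcal C_b$. A *route* is a sequence of distinct arms $b=a_0,a_1,\dots,a_k$ such that

$$C(a_k)=1,\qquad W(a_i,C(a_{i-1}))=1\quad(1\le i\le k).$$

A route exists. Indeed, choose a permutation $\pi$ with $C_0\circ\pi=C$, and let $a_0,\dots,a_k$ be the orbit of $b$ under $\pi$. Then $C(a_{i-1})=C_0(a_i)$ and $C(a_k)=C_0(b)=1$. Every route has $k\ge1$, because $C(b)\ne1$.

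Choose a shortest route, put $S=\{a_1,\dots,a_k\}$, and define

$$C'(b)=1,\qquad C'(a_i)=C(a_{i-1})\quad(1\le i\le k),\qquad C'=C\text{ elsewhere}.$$

Then $C'$ is a feasible member of $\mathcal C_b$. Moreover,

$$W(a_l,C'(a_i))=0\quad(1\le i<l\le k),\qquad W(a_i,C'(a_{i+1}))=1\quad(1\le i<k).\tag{7}$$

The first relation holds because otherwise $a_i,\dots,a_{l-1}$ could be deleted from the route. The second holds because $C'(a_{i+1})=C(a_i)$ and $C$ is feasible.

Since $W(a_l,C'(a_l))=1$, the first relation in (7) shows that the arms of $S$ have distinct types under $C'$. None of them has type $1$. For a given $C'$, there are therefore at most $\prod_{j\ge2}(m_j+1)-1=N$ possible sets $S$.

Finally, $(C',S)$ determines $C$. For distinct $a,a'\in S$, draw an arc $a\to a'$ when $W(a,C'(a'))=1$. By (7), every arc points forwards in the order $a_1,\dots,a_k$, and all the arcs $a_i\to a_{i+1}$ are present. This order is thus the unique topological order of the digraph. It determines the route, and hence $C$.

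So there are at most $N$ times as many feasible assignments outside $\mathcal C_b$ as inside it. This proves Lemma 1. ∎

### C. Proof of Proposition 5

Relabelling the arms preserves $G_n$ and relabels the leader. It also turns any fixed assignment into a uniformly distributed one. Hence the error probability of the shuffled rule, under any assignment, is the average over $\mathcal C$ of the error probabilities of the original rule.

Consider a history $\omega$ of the original rule that ends with the test stopping at time $n$ and declaring $b$. Apply Lemma 1 to $W=L_n$. The ratio of the maxima is $e^{-G_n}\le e^{-\beta}$, so

$$\sum_{C\notin\mathcal C_b}\mathbb P_C(\omega)\le\frac{N}{N+e^\beta}\sum_{C\in\mathcal C}\mathbb P_C(\omega).$$

Sum over all stopping histories and divide by $|\mathcal C|$. ∎

## Appendix G: Proof of Proposition 6

Put $\delta=e^{-2cK}\le1/100$. Use the skeleton of Appendix D with $\beta=1$ and $p=1/(1+\delta)$. The time $t_0$ defined there depends only on $K$ and $R$. By (4), the event $\mathcal G$ fails in the skeleton with probability at most $2\delta$. Apply Lemma 2 with this $\delta$ and the given $H$.

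*Part (a).* Sample the arms in round-robin order until time $t_0$. Declare an arm whose last observed state is $\mathsf A$, or any arm if there is none. On $\mathcal G$, the twin was last seen in $\star$ and the clocks in $\mathsf B$ or $\mathsf D$, so the declaration is correct. In the model, the error probability is at most $3\delta\le e^{-cK}$.

*Part (b).* Fix $C$, and let $C'$ be $C$ with the best type and its twin exchanged. Run the given policy on the skeleton, and write $\hat{\mathbb P}$ for the resulting law.

Let $D$ be the event that the policy stops by time $H$, has not observed $\star$, and declares $a^\star(C)$. This declaration is wrong under $C'$. By (5) and Lemma 2(i),

$$\hat{\mathbb P}_C(D)\le2\,\hat{\mathbb P}_{C'}(D)\le\tfrac15+2\delta.$$

For our choice of $p$, the right-hand side of (6) is zero. On $\mathcal G$, Lemma 2(ii) then shows that the leader computed from the model is wrong at every time in $[\rho,H]$. A correct declaration by time $H$ therefore requires $D$ or the failure of $\mathcal G$. Its probability is at most $1/5+4\delta$ in the skeleton, and at most $1/5+5\delta$ in the model. Adding the probability of a wrong declaration gives

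$$\mathbb P_C(\tau\le H)\le\tfrac1{10}+\tfrac15+5\delta\le\tfrac12.\qquad∎$$
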